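# A Short Proof of the Consistency of Binned Marginal Density Estimators for Random Curves

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we revisit the theorem of Rommel, Bonnans, Gregorutti and Martinon on estimating the marginal densities of a random process from $m$ curves, each observed at $n$ random times, using time bins of size $b_m$. We give a short proof based on keeping one observation per curve, which makes the sample in a bin exactly i.i.d. The statement in their preprint needs a correction: for a general density estimator it holds when $(n-1)mb_m^2\to0$, and we give a counterexample in every other case. This condition is not needed if the bin is thinned to one observation per curve, or if the estimator is linear.

*Keywords:* density estimation, functional data analysis, clustered data, consistency

## 1. Introduction

Functional data usually consist of independent curves observed at finitely many times. To measure how typical a new curve is of such a sample, Rommel et al. (2018, 2021) introduced the Mean Marginal Likelihood, a time average of rescaled marginal densities. These densities are estimated by cutting the time interval into bins and applying an ordinary density estimator to the content of each bin. We write RBGM for the preprint (Rommel et al., 2018). All numbering and all comments on errors refer to that version, which we have not been able to compare with the text of the journal version.

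The main result of RBGM, their Theorem 1, states that this procedure inherits consistency from the i.i.d. setting. Its proof, the only one we know, takes five lemmas. They bound the bias, expand binomial probabilities asymptotically, and condition on the event that no curve is observed twice in the bin. Four more lemmas and a result on inverse binomial moments give mean square consistency for kernel estimators, their Theorem 2.

Dependence within independent groups is a familiar problem elsewhere. Hoffman et al. (2001) and Follmann et al. (2003) keep one observation per cluster in order to apply methods designed for independent data. Hoeffding (1963) and Janson (2004) split a dependent sum into sums of independent terms. We borrow both devices. From RBGM we keep the bias bound and the idea of conditioning on the bin counts.

*Core Contribution.* After fixing the setting (sections 2.1 and 2.2), we obtain consistency from one conditioning, Chebyshev's inequality and a union bound (theorem 1, proved in appendix A). We do not prove Theorem 1 of RBGM word for word, because **it is false as stated** (section 3). We prove it for exactly those $n$ and $b_m$ for which it is true. We also recover its conclusion for all the bin sizes allowed by RBGM, both for a thinned estimator (theorem 1) and for the original estimator when the underlying statistic is linear (theorem 2). The same conditioning gives their kernel result (theorem 3). No result of RBGM is used in the proofs.

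## 2. Binned Marginal Density Estimators

### 2.1. Sampling Model

Let $\mathbb T=[0;t_f]$, let $E\subset\mathbb R^d$ be compact, and let $Z$ be a random continuous curve from $\mathbb T$ to $E$. As in RBGM, each $Z_s$ has a Lebesgue density $f_s$, and $(s,x)\mapsto f_s(x)$ is continuous on $\mathbb T\times E$.

Let $Z^1,\dots,Z^m$ be independent copies of $Z$. The sampling times $T^r_j$, for $1\le r\le m$ and $1\le j\le n$, are i.i.d. and independent of the curves, and $n$ is fixed. We observe these times and the values
$$X^r_j:=Z^r(T^r_j).$$
The index $j$ is the order of drawing. Data sorted by time are put in this form by shuffling the observations of each curve at random, which does not change the content of any bin.

### 2.2. Pooled and Thinned Versions

Divide $\mathbb T$ into intervals of equal length $b_m$. Fix $t\in\mathbb T$ and let $B$ be the interval containing it. Let $\Theta$ be a measurable statistic which maps a finite sequence in $E$ to a function on $E$, with $\Theta[\emptyset]:=0$. We consider two estimators of $f_t$:

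1. The *pooled* estimator $\hat f_m$ is the one studied in RBGM. It applies $\Theta$ to all the $X^r_j$ with $T^r_j\in B$, listed curve by curve. We call their number $N$.
2. The *thinned* estimator $\tilde f_m$ applies $\Theta$ to the sublist which keeps, for each curve observed in $B$, the observation with the smallest index $j$. We call its length $H$, so that $H\le N$.

### 2.3. Consistency of the estimators

*General case.* The hypotheses are those of RBGM, with the same numbers.

**Assumption 1.** The sampling times have a density $\nu$ with $0<\nu_-\le\nu\le\nu_+<\infty$ almost everywhere on $\mathbb T$.

**Assumption 2.** There is $L>0$ such that $|f_s(x)-f_{s'}(x)|\le L|s-s'|$ for all $s,s'\in\mathbb T$ and $x\in E$.

**Assumption 3.** As $m\to\infty$, we have $b_m\to0$ and $mb_m\to\infty$.

We set
$$\lambda_m:=\nu_-mb_m,\qquad p_m:=\int_B\nu(s)\,ds,\qquad g_m(x):=\frac1{p_m}\int_Bf_s(x)\nu(s)\,ds. \tag{1}$$
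By Fubini's theorem, $g_m$ is the density of $X^r_j$ given $T^r_j\in B$. We call it the *bin density*.

**Assumption 4.** There is a family $\mathcal G$ of densities on $E$, containing the bin densities, over which $\Theta$ is uniformly consistent. That is, if $S^k_\rho$ denotes an i.i.d. sample of size $k$ from $\rho$, then for all $z\in E$ and $\varepsilon>0$,
$$\delta_{z,\varepsilon}(M):=\sup_{k\ge M}\ \sup_{\rho\in\mathcal G}\ \mathbb P\left(\left|\Theta[S^k_\rho](z)-\rho(z)\right|\ge\varepsilon\right)\xrightarrow[M\to\infty]{}0. \tag{2}$$

**Remark 1.** RBGM call the family $\mathcal G$ arbitrary, and their Lemma 5 applies (2) to the bin densities, which must therefore belong to it. If (2) were instead required of every family, no statistic would satisfy it and their theorem would be vacuous (appendix C).

**Theorem 1.** *Under assumptions 1 to 4, for all $t\in\mathbb T$, $z\in E$ and $\varepsilon>0$,*
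$$\mathbb P\left(|\tilde f_m(z)-f_t(z)|\ge\varepsilon+Lb_m\right)\le\delta_{z,\varepsilon}(\lambda_m/2)+\frac4{\lambda_m}, \tag{3}$$
$$\mathbb P\left(|\hat f_m(z)-f_t(z)|\ge\varepsilon+Lb_m\right)\le\delta_{z,\varepsilon}(\lambda_m/2)+\frac4{\lambda_m}+\binom n2\nu_+^2\,mb_m^2. \tag{4}$$
*Hence $\tilde f_m(z)\to f_t(z)$ in probability. The same holds for $\hat f_m(z)$ provided that*
$$\lim_{m\to\infty}(n-1)\,mb_m^2=0. \tag{5}$$

The idea is to treat the thinned sample first. It is exactly i.i.d. with density $g_m$ and its size is binomial, so assumption 4 applies directly. The pooled sample differs from it only when some curve is observed twice in the bin. The complete proof is in appendix A.

*Case of a linear statistic.* We call $\Theta$ *linear* if there are deterministic functions $\kappa_k$ such that
$$\Theta[x_1,\dots,x_k](z)=\frac1k\sum_{i=1}^k\kappa_k(z,x_i). \tag{6}$$
Examples are histograms and kernel estimators whose smoothing parameter is a function of the sample size. For this class, the statement of RBGM holds unchanged.

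**Theorem 2.** *Under assumptions 1 to 4, if $\Theta$ is linear, then $\hat f_m(z)\to f_t(z)$ in probability for all $t\in\mathbb T$ and $z\in E$.*

The reason is that the pooled sample is a union of $n$ i.i.d. samples, one for each index $j$, and (6) splits accordingly.

*Case of a deterministic kernel and bandwidth.* Now let $\sigma_m>0$ be deterministic, and take
$$\hat f_m(z)=\frac1{N\sigma_m^d}\sum_{(r,j):\,T^r_j\in B}K\left(\frac{X^r_j-z}{\sigma_m}\right), \tag{7}$$
with $\hat f_m=0$ if $N=0$. We extend all densities by zero outside $E$.

**Theorem 3.** *Suppose that assumptions 1 and 3 hold, that $K\in L^1(\mathbb R^d)\cap L^2(\mathbb R^d)$ has integral $1$, and that $\sigma_m\to0$ and $mb_m\sigma_m^d\to\infty$. If the extended density $f_t$ is continuous at $z$, in particular if $z$ is interior to $E$, then*
$$\lim_{m\to\infty}\mathbb E\left[(\hat f_m(z)-f_t(z))^2\right]=0.$$
*The same holds conditionally on $N>0$.*

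**Remark 2.** For $d=1$ this is Theorem 2 of RBGM, without its hypotheses on derivatives of $f_t$ or on the symmetry and moments of $K$. Continuity of the extended density is implicit in their Taylor expansion over the whole line. It cannot be dropped: for the uniform density on $[0;1]$ and a symmetric kernel, the mean of (7) at $z=0$ tends to $1/2$.

Theorems 2 and 3 are proved in appendix B.

## 3. Necessity of the Condition on the Bin Size

Theorem 1 of RBGM asserts the consistency of $\hat f_m$ under assumptions 1 to 4 alone. The following result, proved in appendix C, shows that (5) can be neither removed nor weakened.

**Proposition 1.** *Let $n$ and $(b_m)$ satisfy assumption 3 but not (5). Then there are $Z$, $\nu$ and $\Theta$ satisfying assumptions 1, 2 and 4, and an interior point $z$ of $E$, such that for every $t$,*
$$\mathbb P\left(|\hat f_m(z)-f_t(z)|\ge\tfrac12\right)\ge1-e^{-mb_m^2/t_f^2}. \tag{8}$$
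*In particular, $\hat f_m(z)$ is not consistent.*

For $n=2$ and $b_m$ of order $m^{-1/3}$, the probability in (8) even tends to one.

The gap in RBGM is at equation (53), in their Lemma 4. A product of $m$ probabilities is said there to tend to one because each factor does. For $n\ge2$, each factor is one minus the probability that a given curve is observed at least twice in $B$. That probability lies between $\nu_-^2b_m^2$ and $\binom n2\nu_+^2b_m^2$, so the product tends to one if and only if (5) holds. Theorem 1 above therefore covers every case in which their argument is valid.

## 4. Conclusions

In this paper we reduced the consistency of binned marginal density estimators to the fact that one observation per curve gives an exactly i.i.d. sample. This shortens the proof, gives a finite-sample bound, and identifies (5) as the exact condition under which the pooled estimator is consistent for every admissible process and statistic. Thinning or linearity makes the condition unnecessary.

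The experiments of RBGM use a nonlinear statistic, the self-consistent kernel estimator, with bins of order $m^{-1/2}$, for which (5) fails. Our results neither prove nor disprove the consistency of that particular pooled estimator.

# Appendices

## A. Proof of the general consistency result

PROOF OF THEOREM 1. Let $I$ be the array of indicators $\mathbf 1\{T^r_j\in B\}$. The vectors $(Z^r,T^r_1,\dots,T^r_n)$, $1\le r\le m$, are independent, and fixing $I$ imposes a separate condition on each of them. Moreover, $(Z^r,T^r_j)$ is independent of all the other times. Hence:

$(\star)$ *Given $I$, the observations of different curves are independent, and every observation in the bin has density $g_m$.*

The indices kept by thinning depend only on $I$. So, given $I$, the thinned sample is an i.i.d. sample of size $H$ from $g_m$.

The curves are observed in $B$ independently of one another, each with the same probability, which is at least $p_m\ge\nu_-b_m$. Thus $H$ is binomial with $\operatorname{Var}H\le\mathbb EH$ and $\mathbb EH\ge\lambda_m$. Chebyshev's inequality gives
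$$\mathbb P(H<\lambda_m/2)\le\frac4{\mathbb EH}\le\frac4{\lambda_m}. \tag{9}$$
Applying (2) conditionally on $I$, on the event $\{H\ge\lambda_m/2\}$, we obtain
$$\mathbb P\left(|\tilde f_m(z)-g_m(z)|\ge\varepsilon\right)\le\delta_{z,\varepsilon}(\lambda_m/2)+\frac4{\lambda_m}.$$
Since $g_m(z)$ is an average of values $f_s(z)$ with $|s-t|\le b_m$, we have $|g_m(z)-f_t(z)|\le Lb_m$. This proves (3).

Finally, $\hat f_m=\tilde f_m$ unless two times of the same curve fall in $B$. There are $m\binom n2$ such pairs of times, and each falls in $B$ with probability $p_m^2\le\nu_+^2b_m^2$. This proves (4). The limits follow because $b_m\to0$ and $\lambda_m\to\infty$. □

## B. Consistency for linear and kernel estimators

Both proofs use $(\star)$ and (9), which rely only on the sampling model and assumption 1. Theorem 2 also needs the following lemma. It is a qualitative form of an inequality of Montgomery-Smith (1993), and we prove it directly.

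**Lemma 1.** *For each $i$, let $V_i(a)$ be the sum of $a$ independent copies of a real random variable $\xi_i$, and let $0\le a_i\le k_i$ be integers with $k_i\ge1$. If $V_i(k_i)\to0$ in probability, then $V_i(a_i)\to0$ in probability.*

PROOF. Let $\varphi_i$ be the characteristic function of $\xi_i$ and fix $R>0$. On $[-R;R]$,
$$|\varphi_i^{k_i}-1|\le\mathbb E\min\left(2,R|V_i(k_i)|\right)\to0.$$
For large $i$ the right-hand side is below $1/2$, so $\varphi_i=e^{\psi_i}$ on this interval, with $\psi_i$ continuous and $\psi_i(0)=0$. Then $k_i\psi_i$ equals the principal logarithm of $\varphi_i^{k_i}$, because both are continuous logarithms of this function which vanish at $0$. Hence $|a_i\psi_i|\le|k_i\psi_i|\to0$, and $\varphi_i^{a_i}\to1$ on $[-R;R]$. As $R$ is arbitrary, Lévy's continuity theorem concludes. □

PROOF OF THEOREM 2. Fix $z$ and $\varepsilon$. For $\rho\in\mathcal G$, let $V_{\rho,k}(a)$ be the sum of $a$ independent copies of $(\kappa_k(z,X)-\rho(z))/k$, where $X$ has density $\rho$. By (6), $V_{\rho,k}(k)$ has the law of $\Theta[S^k_\rho](z)-\rho(z)$. It follows that
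$$\gamma(M):=\sup_{k\ge M}\ \sup_{\rho\in\mathcal G}\ \max_{0\le a\le k}\ \mathbb P\left(|V_{\rho,k}(a)|\ge\varepsilon/n\right)\xrightarrow[M\to\infty]{}0.$$
Indeed, otherwise these probabilities would stay away from zero along some sequence $(\rho_i,k_i,a_i)$ with $k_i\to\infty$. But $V_{\rho_i,k_i}(k_i)\to0$ in probability by (2), contradicting lemma 1.

On $\{N>0\}$, write
$$\hat f_m(z)-g_m(z)=\sum_{j=1}^n\ \sum_{r:\,T^r_j\in B}\frac{\kappa_N(z,X^r_j)-g_m(z)}N.$$
By $(\star)$, given $I$, each inner sum has the law of $V_{g_m,N}(a)$ for some $a\le N$. A union bound over $j$, together with $N\ge H$ and (9), gives
$$\mathbb P\left(|\hat f_m(z)-g_m(z)|\ge\varepsilon\right)\le n\,\gamma(\lambda_m/2)+\frac4{\lambda_m}\to0.$$
We conclude with $|g_m(z)-f_t(z)|\le Lb_m$. □

PROOF OF THEOREM 3. By compactness, $F:=\max_{s,x}f_s(x)$ is finite, and by uniform continuity $\omega_m:=\sup_x|g_m(x)-f_t(x)|\to0$. By $(\star)$, given $I$, every variable $\sigma_m^{-d}K((X^r_j-z)/\sigma_m)$ with $T^r_j\in B$ has mean
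$$\mu_m:=\int K(u)\,g_m(z+\sigma_mu)\,du$$
and second moment at most $v_m:=F\|K\|_2^2\,\sigma_m^{-d}$. As in the classical argument of Parzen (1962), dominated convergence gives
$$|\mu_m-f_t(z)|\le\|K\|_1\,\omega_m+\int|K(u)|\,|f_t(z+\sigma_mu)-f_t(z)|\,du\to0.$$

A curve with $a\le n$ observations in the bin contributes a sum whose conditional variance is at most $a^2v_m\le nav_m$, by the Cauchy–Schwarz inequality. The curves are conditionally independent, so on $\{N>0\}$,
$$\operatorname{Var}\left(\hat f_m(z)\mid I\right)\le\frac{nv_m}N.$$
From (9) and $N\ge H$ we get $\mathbb P(N=0)\le4/\lambda_m$ and
$$\mathbb E\left[N^{-1}\mathbf 1_{\{N>0\}}\right]\le\frac2{\lambda_m}+\mathbb P(N<\lambda_m/2)\le\frac6{\lambda_m}.$$
Therefore
$$\mathbb E\left[(\hat f_m(z)-f_t(z))^2\right]\le(\mu_m-f_t(z))^2+\frac{6nF\|K\|_2^2}{\lambda_m\sigma_m^d}+\frac{4F^2}{\lambda_m}\to0.$$
The conditional statement follows because $\mathbb P(N>0)\to1$. □

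## C. Counterexample and scope of assumption 4

PROOF OF PROPOSITION 1. Since (5) fails, $n\ge2$ and $\limsup mb_m^2>0$. Take $E=[0;1]$, uniform sampling times, and constant curves $Z_s=U$ with $U$ uniform on $E$. Then $f_s=g_m=1$, and assumptions 1 and 2 hold.

Let $(\Theta_0,\mathcal G)$ be any pair satisfying assumption 4 for this process, for instance $\Theta_0\equiv1$ and $\mathcal G=\{1\}$. Define $\Theta$ to be $\Theta_0$ on samples whose points are all distinct, and to be the density $x\mapsto2x$ on all other samples. An i.i.d. sample from a density has no ties almost surely, so $(\Theta,\mathcal G)$ also satisfies assumption 4.

If $T^r_1$ and $T^r_2$ both lie in $B$ for some $r$, the pooled sample contains the tie $X^r_1=X^r_2$. In that case $\hat f_m(1/4)=1/2$, while $f_t(1/4)=1$. This event has probability
$$1-\left(1-b_m^2/t_f^2\right)^m\ge1-e^{-mb_m^2/t_f^2},$$
which proves (8) with $z=1/4$. □

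PROOF OF THE CLAIM IN REMARK 1. We use Le Cam's two-point method (see Tsybakov, 2008, chapter 2). Suppose that (2) holds with $\mathcal G$ the family of all densities on $E$. Fix $z\in E$ and a density $\rho_0$, and choose $k$ with $\delta_{z,1}(k)<1/3$. Put $\eta=1/(3k)$, take a density $h$ with $\eta h(z)\ge\rho_0(z)+2$, and set $\rho_1=(1-\eta)\rho_0+\eta h$.

Samples of size $k$ from $\rho_0$ and $\rho_1$ can be coupled so that they differ with probability at most $k\eta=1/3$. With positive probability, the two samples then coincide and their common estimate at $z$ is at distance less than $1$ from both $\rho_0(z)$ and $\rho_1(z)$. This is impossible, since $\rho_1(z)\ge\rho_0(z)+2$. □
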